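# On the Extreme Transient Behavior of CHOKe with a Varying Backlog

Claude

*Autonomous unpublished manuscript*

**Abstract.** CHOKe is a stateless queue management scheme that limits a constant-rate UDP flow to 26.9% of a link shared with many TCP flows. Eshete and Jiang derived the extreme UDP utilization after one step in the UDP rate, assuming that the backlog and the TCP rate stay constant. This paper lets the backlog vary and allows arbitrary UDP rate profiles. We use the fluid model of a busy queue without TCP matching. For a queue that starts in steady state and keeps its TCP rate, we determine the exact extremes, until the initial backlog has left, over all UDP profiles in a band around the initial rate. Steps attain both extremes. The earlier formula is a valid bound, but it is exact only when the rate is unchanged or the flow stops. Its decay exponent for large increases is not that of the model, and we find the correct exponent and prefactor. For arbitrary UDP and TCP rates and bounded backlog, we obtain the sharp bound on utilization over every window length, and the sharp trade-off between mean sending rate and long-run share. The supremum of that share is 1/2. Up to an explicit error, the trade-off bound also holds for discrete packets.

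## I. Introduction

### A. Overview on Flow Protection

TCP sources slow down under congestion, so a source that ignores congestion gains at their expense. A router can prevent this by keeping a queue for each flow. A cheaper alternative is to keep one FIFO queue and drop selectively. Such a scheme has to be judged against a sender who chooses when to send as well as how much. **How much of the link can an unresponsive flow take if it may vary its rate?**

### B. CHOKe

CHOKe [1] compares each arrival with a randomly drawn queued packet and drops both if they belong to the same flow. For one UDP flow and many TCP flows, the following is known.

- *Steady state.* The UDP utilization is at most $1/(e+1)\approx26.9\%$, and it vanishes as the UDP rate grows [2]–[4]. A variant with repeated draws is analyzed in [5].
- *One step.* If the UDP rate is multiplied by $\alpha$, the utilization first moves in the opposite direction. The main theorem of Eshete and Jiang [6, Theorem 2] gives its extreme value, assuming a constant backlog and a constant TCP rate.

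To our knowledge, [6] remains the strongest analysis of these transients. Its authors name the constant backlog as a source of error. They also observe, from simulations, that their formula appears to be a lower bound for $\alpha>1$ and an upper bound for $\alpha<1$.

### C. Contribution of This Paper

As in [6], we assume a busy link and neglect matches between TCP packets. The first three results are for the fluid model.

First, we find the exact transient extremes from a steady state, with a varying backlog and over all UDP profiles in a band (Theorem 1). The maximum allows any TCP rate below a given ceiling. The minimum requires that the TCP rate not fall below its initial value.

Second, for an unchanged TCP rate, we prove the bounding property observed in [6] and show that it is strict unless $\alpha\in\{0,1\}$. As $\alpha$ grows, the true minimum exceeds the value in [6] by an exponentially growing factor (Theorem 2).

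Third, assuming bounded backlog but no steady state and no particular TCP behavior, we give sharp bounds on averaged utilization (Theorem 3). The limit $1/(e+1)$ becomes $1/2$, and on-off sources approach it. Pulsed sources are a known way to attack TCP timeouts [7] and adaptation mechanisms [8]. Here they exploit the matching rule itself.

Fourth, we extend the long-run bound, with an explicit error, to discrete packets and to senders who can see the queue (Theorem 4).

### D. Structure of Paper

Sec. II defines the model, and Sec. III gives motivation and background. Sec. IV contains the results. Sec. V compares them with published simulations, and Sec. VI concludes. The longer proofs are in the Appendix.

## II. System Model and Notation

A FIFO queue feeds a link of capacity $C$. As in [6], RED acts before matching. We measure all arrival rates after RED, so its drop probability does not appear. The rates are measurable, with $x\ge0$ and $\lambda>0$, and $x,\lambda,1/\lambda$ are locally bounded. The backlog is positive.

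**Table I. Notation**

| Symbol | Description |
|---|---|
| $x(t)$, $\lambda(t)$ | UDP and aggregate TCP arrival rates |
| $u(t)$, $q(t)$ | UDP and TCP backlogs |
| $b=u+q$ | total backlog |
| $\mu(t)$ | UDP link utilization |
| $z=\mu/(1-\mu)$ | UDP odds at the head of the queue |
| $\sigma(t)$ | arrival time of the fluid at the head |
| $\omega=\sigma^{-1}$ | departure time as a function of arrival time |

A UDP arrival is admitted when it draws a TCP packet, so UDP fluid enters at rate $xq/b$. Queued UDP fluid is removed at relative rate $k=x/b$. This is the thinning of [4], with time-dependent rates. With $K(t)=\int_0^t k$, the model is

$$q(t)=\int_{\sigma(t)}^t\lambda(s)\,ds,\qquad u(t)=\int_{\sigma(t)}^t q(s)e^{K(s)-K(t)}\,dK(s),\tag{1}$$

$$z(t)=\frac{k(\sigma)q(\sigma)}{\lambda(\sigma)}\,e^{K(\sigma)-K(t)},\qquad \lambda(\sigma)\,\dot\sigma=\frac{C}{1+z},\tag{2}$$

where $\sigma=\sigma(t)<t$ is locally absolutely continuous. Differential relations hold almost everywhere. Differentiating (1) gives the rate conservation law of [6]:

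$$\dot q=\lambda-(1-\mu)C,\qquad \dot u=k(q-u)-\mu C.\tag{3}$$

## III. Motivation and Background

### A. Motivating Examples

*Example 1:* Let a steady UDP rate $x_0$, with utilization $\mu_0$, jump to $\alpha x_0$. By (3), the backlog starts to change at rate $(\alpha-1)\mu_0C$. For the jump from $0.25C$ to $3C$ studied in [6], this is about $1.8C$. The backlog therefore moves on the same time scale as the transient.

*Example 2:* Send a short, intense UDP burst into a queue holding only TCP fluid, and then stop. By (3), the burst raises $u$ almost to $q$. Nothing is dropped once the sender is silent, so all of this UDP fluid is transmitted. The pattern can be repeated.

### B. Observation and Objective

Example 1 calls for an analysis that tracks the backlog. Example 2 suggests that transient gains need not average out. We therefore seek the extremes of both instantaneous and averaged utilization.

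### C. Background on Steady State Models

Consider a steady state with rates $x_0,\lambda_0>0$ and queueing delay $\tau$, and put $\theta=x_0\tau/b$. Equations (1) and (2) give $q=\lambda_0\tau$, $u=q(1-e^{-\theta})$, and

$$z_0=\theta e^{-\theta},\qquad C=\lambda_0(1+z_0),\qquad x_0=\lambda_0\theta(2-e^{-\theta}).\tag{4}$$

This is the equilibrium of [3], [4]. Since $z_0\le1/e$, we have $\mu_0\le1/(e+1)$.

The extreme utilization in [6, Theorem 2] is

$$\Big[1+a\Big(\frac{1-\mu_0}{a\mu_0}\Big)^{\alpha}\Big]^{-1},$$

where $a$ is the steady ratio of TCP to UDP fluid at the tail. Here $a=1/\theta$, so the corresponding odds are

$$z_{\rm EJ}(\alpha)=\theta e^{-\alpha\theta}.\tag{5}$$

## IV. Modeling the Transient Regime

### A. Reduced Dynamics

Let the queue be in steady state for $t\le0$. As in [6], the *transient regime* lasts until the fluid present at time $0$ has left. It is the interval $[0,\omega(0)]$. In Secs. IV-A to IV-C we choose units with $\tau=\lambda_0=1$, so $C=1+z_0$.

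We use $m=1+\sigma(t)\in[0,1]$ as the clock. It is the amount of initial TCP backlog already transmitted. A prime denotes $d/dm$. By (2),

$$t'=\frac{1+z}{C},\qquad z=\theta e^{-\theta(1-m)-K}.\tag{6}$$

Define

$$\kappa=K',\qquad \rho=z/\theta\in(0,1],\qquad U=u+\rho,\qquad V=q+U,\qquad P=U-q.$$

Then $b=V-\rho$. By (3) and (6), $u'=\kappa(q-u)-z$ and $\rho'=z-\kappa\rho$. The transmission term cancels in the sum, which leaves

$$z'=(\theta-\kappa)z,\qquad q'=\frac{\lambda(1+z)}{C}-1,\qquad U'=\kappa(q-U),\qquad \kappa=\frac{x(1+z)}{C(V-\rho)},\tag{7}$$

with $z(0)=z_0$ and $q(0)=U(0)=1$. No approximation has been made.

For $s\le m$, write

$$c=z(m)e^{-\theta(m-s)},\qquad S=e^{K(s)-K(m)}=\frac{c}{z(s)}\in(0,1].$$

Solving $P'=-\kappa P-q'$ and using $V=2q+P$, we obtain

$$P(m)=-\int_0^m S\,q'(s)\,ds,\qquad V(m)=2+\int_0^m(2-S)\,q'(s)\,ds.\tag{8}$$

Since $m-s\le1$, we also have

$$z(s)\ge c\ge z_0\,\rho(m).\tag{9}$$

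**Lemma 1.** For constant rates $x=\alpha x_0\ge0$ and $\lambda=\ell>0$, system (7) has a unique solution on $[0,1]$. It depends continuously on $(\alpha,\ell)$.

We call its $z$-component the *step response* $z_{\alpha,\ell}$. Note that $z_{1,1}\equiv z_0$.

### B. Properties of Queue Dynamics

Sending more UDP traffic causes more matching trials. It also tends to enlarge the backlog, which protects the packets already queued. It is therefore not evident that responses are ordered like their inputs. The next two lemmas give the ordering we need. They use the classical first-crossing method for differential inequalities, with (8) supplying the control on the backlog.

**Lemma 2.** Let $\ell\ge1$, and suppose $z_{\alpha,\ell}\ge z_0$ on $[0,1]$. If $\inf x>\alpha x_0$ and $\lambda\le\ell$, then $z<z_{\alpha,\ell}$ on $(0,1]$.

**Lemma 3.** Suppose $z_{\alpha,1}\le z_0$ on $[0,1]$. If $\sup x<\alpha x_0$ and $\lambda\ge1$, then $z>z_{\alpha,1}$ on $(0,1]$.

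### C. Analysis of the Transient Behavior

**Theorem 1.** Let the queue start in steady state, and let the rates vary during the transient regime.

(a) Let $0\le\alpha\le1\le\ell$. If $x(t)\ge\alpha x_0$ and $\lambda(t)\le\ell\lambda_0$, then
$$z(m)\le z_{\alpha,\ell}(m)\le z_{\alpha,\ell}(1),\qquad 0\le m\le1.$$

(b) Let $\alpha\ge1$. If $x(t)\le\alpha x_0$ and $\lambda(t)\ge\lambda_0$, then
$$z(m)\ge z_{\alpha,1}(m)\ge z_{\alpha,1}(1),\qquad 0\le m\le1.$$

In each case the corresponding step attains the bound at the end of the regime.

*Proof.* Apply Lemmas 2 and 3 with the reference solution $z_{1,1}\equiv z_0$. On $(0,1]$ they give

$$z_{\alpha,1}<z_0\quad(\alpha>1),\qquad z_{\alpha,\ell}>z_0\quad(\alpha<1\le\ell).\tag{10}$$

These step responses can therefore serve as reference solutions too.

For the first inequality in (a) with $\alpha>0$, apply Lemma 2 with $\tilde\alpha<\alpha$ and let $\tilde\alpha\uparrow\alpha$, using Lemma 1. For $\alpha=0$, use $K\ge0$ in (6). For the first inequality in (b), apply Lemma 3 with $\tilde\alpha\downarrow\alpha$.

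Now keep the steady rates until $m=\varepsilon$ and then make the step. This input satisfies the hypothesis of the relevant part. System (7) is autonomous for constant rates, so the response is the step response delayed by $\varepsilon$. The inequalities just proved then show that the step response is nondecreasing in (a) and nonincreasing in (b). This gives the second inequalities. ∎

Write $z^*(\alpha)=z_{\alpha,1}(1)$ and $M(\alpha)=z^*(\alpha)/(1+z^*(\alpha))$.

**Corollary 1.** Let the TCP rate be unchanged, and let $0\le\alpha_-\le1\le\alpha_+$. Over all profiles with $\alpha_-x_0\le x(t)\le\alpha_+x_0$, the least transient utilization is exactly $M(\alpha_+)$ and the greatest is exactly $M(\alpha_-)$.

The next theorem locates these values. Let

$$\gamma=\Big(1-\frac{e^{-\theta}}2\Big)\frac{\ln(1+z_0)}{z_0}<1.$$

**Theorem 2.** For every $\theta>0$ the following hold.

(a) If $\alpha\in\{0,1\}$, then $z^*(\alpha)=z_{\rm EJ}(\alpha)$. For every other $\alpha>0$, $z^*(\alpha)$ lies strictly between $z_0$ and $z_{\rm EJ}(\alpha)$.

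(b) For all $\alpha\ge1$,
$$\tfrac15\,\theta e^{-\gamma\alpha\theta}\le z^*(\alpha)\le\tfrac54\,\theta e^{-\gamma\alpha\theta}.$$

(c) As $\alpha\to\infty$ with $\theta$ fixed,
$$z^*(\alpha)=\theta\sqrt{1+z_0}\;\exp\Big(-\frac{e^{-\theta}}2-\gamma\alpha\theta\Big)\big(1+O(1/\alpha)\big).$$

**Remark:** By (a) and Corollary 1, formula (5) is a valid bound with a varying backlog, even for profiles that are not steps. By (b), it understates the minimum odds by a factor of order $e^{(1-\gamma)\alpha\theta}$. As $\theta\to0$ we have $\gamma\to1/2$, so for light initial UDP traffic the exponent in (5) is about twice the true one.

### D. Beyond the First Queueing Delay

We now drop the initial steady state and return to general units. For an interval $[s,t]$, let $X$ be the amount of UDP traffic that arrives. Let $D_0$ and $D_1$ be the UDP and TCP amounts transmitted. Define

$$G(N,A)=N\big(1-e^{-A/N}\big),\qquad G(0,A)=0,\qquad \Phi(\mu)=2(1-\mu)\ln\frac{1-\mu}{1-2\mu}-\mu.$$

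**Theorem 3.** Let the UDP and TCP rates be arbitrary.

(a) On every interval $[s,t]$,
$$D_0\le u(s)+G(D_1,A),\qquad A=\tfrac12\big(X+D_0+u(t)-u(s)\big).$$

(b) Suppose $b\le B$ on $[0,\infty)$ and $u(0)\le B/2$. The average UDP utilization over any window of length $W$ in $[0,\infty)$ is at most
$$\min\Big\{1,\ \frac12+\frac{B}{4CW}\Big\}.$$
For every $W$, this is the supremum over such trajectories.

(c) Suppose the backlog is bounded. On $[0,t]$, let $\bar x=\limsup_{t\to\infty}X/t<\infty$ and $\bar\mu=\limsup_{t\to\infty}D_0/(Ct)$. Then
$$\bar\mu<\tfrac12\qquad\text{and}\qquad \bar x\ge C\,\Phi(\bar\mu).$$
Conversely, every $\bar\mu\in(0,1/2)$ is attained by periodic trajectories with constant TCP rate, an on-off UDP source, and $\bar x$ arbitrarily close to $C\Phi(\bar\mu)$.

**Remark:** Each admitted UDP packet can be charged to the TCP packet it drew, and it must wait behind that packet. The traffic that creates further charges also thins the packets already charged. In the fluid model, at most one unit of UDP traffic survives per unit of TCP traffic. This is the source of the constant $1/2$.

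The same charging works for discrete packets. A *run* starts from a given queue and consists of three kinds of events: a TCP packet is appended, the head packet is transmitted, or a UDP packet arrives and is matched against a uniformly drawn queued packet. The kind of the next event may depend on the whole past, including the queue contents.

**Theorem 4.** Consider a run that almost surely reaches its $n$th transmission and ends there. Suppose the queue never exceeds $B$ packets and holds at least $b_{\min}$ at every UDP arrival, where $1\le b_{\min}\le B$. Let $\mu=\mathbb ED_0/n$ and $\xi=\mathbb EX/n<\infty$. Then

$$\mu\le G\Big(1-\mu,\frac{\xi+\mu}{2}\Big)+\frac{3+2\xi}{b_{\min}^{1/4}}+\frac{7B}{n}.$$

Without the last two terms, this is the bound of Theorem 3(c) with $\xi=\bar x/C$.

## V. Evaluation

### A. Step Changes

Table II compares $M(\alpha)$, obtained by numerical integration of (7), with the formula and the ns-2 measurements reported in [6, Table II]. We ran no new simulations, and the proofs do not use these values.

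**Table II. Extreme UDP utilization (%)**

| Rate change | Formula of [6] | $M(\alpha)$ | ns-2, 0.4 ms window | ns-2, 10 ms window |
|---|---|---|---|---|
| $0.5C\to2C$ | 6.7 | 9.5 | 7.5 | 10.5 |
| $2C\to0.5C$ | 50.8 | 48.2 | 49.3 | 44.5 |
| $0.25C\to3C$ | 1.3 | 3.1 | 2.0 | 3.8 |
| $3C\to0.25C$ | 63.2 | 61.2 | 61.4 | 56.7 |

In every row, $M(\alpha)$ lies between the two measurements and the earlier formula lies outside them. Against the 0.4 ms column alone, $M(\alpha)$ is closer for the two decreases and farther for the two increases.

### B. Repeated Bursts

A constant-rate source reaches its best share, 26.9%, at $x_0\approx1.19C$. By Theorem 3(c), the supremum of the share at the same mean rate is about 43%. An on-off source can reach 26.9% at a mean rate of about $0.40C$.

## VI. Conclusion

In the fluid model, the constant backlog assumption is not needed to find the transient extremes of CHOKe. Within the rate bounds of Theorem 1, steps are the extreme inputs, and system (7) gives the extremes exactly. With bounded backlog, CHOKe leaves TCP at least half of a busy link in the long run, and no larger fraction can be guaranteed.

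Our extremal examples prescribe the TCP arrival rate. We have not determined the worst case under a particular congestion control algorithm, or the transient minimum when the TCP rate falls.

## Appendix

In the proofs of Lemmas 2 and 3, hats mark the quantities of the reference step response, and $\hat x=\alpha x_0$.

### Proof of Lemma 1

The right side of (7) is smooth in the state and parameters where $b>0$. While $b>0$, we have $0<z\le\theta$. Thus $q$ is bounded, and

$$q\ge1-m+m\ell/C\ge\min\{1,\ell/C\}.$$

The variable $U$ is an average of $1$ and past values of $q$, so it is bounded too. Moreover,

$$(ue^K)'=\kappa qe^K-z_0e^{\theta m}\ge-z_0e^{\theta m}.$$

Hence $ue^K\ge1-e^{-\theta(1-m)}\ge0$, and $b\ge q$. The solution stays in a compact subset of $\{b>0\}$, and standard ODE theory gives the claim. ∎

### Proof of Lemma 2

By (7), $(\ln(z/\hat z))'=\hat\kappa-\kappa$. The states agree at $m=0$ and $\inf x>\hat x$, so $z<\hat z$ just after $0$. Suppose $m_1>0$ is the first point at which $z=\hat z$.

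Use (8) at $m=m_1$. There $c=\hat c$ and $z(s)\le\hat z(s)$, so $0<2-S\le2-\hat S$. Also $q'\le\hat q'$. Finally, $\hat q'\ge0$ because $\ell\ge1$ and $\hat z\ge z_0$. Therefore

$$(2-S)q'\le(2-S)\hat q'\le(2-\hat S)\hat q',$$

and $V(m_1)\le\hat V(m_1)$.

Since $\inf x>\hat x$ and the states are continuous, (7) gives $\kappa>\hat\kappa$ near $m_1$. Thus $\ln(z/\hat z)$ is decreasing there and cannot reach $0$ from below. ∎

### Proof of Lemma 3

As before, $z>\hat z$ just after $0$. Suppose $m_1>0$ is the first point of equality. It suffices to prove $V\ge\hat V$ on $[0,m_1]$. Indeed, this gives $\kappa<\hat\kappa$ near $m_1$, so $\ln(z/\hat z)$ cannot reach $0$ from above.

On $[0,m_1]$ we have

$$q'\ge\frac{z-z_0}{C}\ge\frac{\hat z-z_0}{C}=\hat q',\qquad -\frac{z_0}{C}\le\hat q'\le0.$$

With (8), this gives

$$q\ge\hat q\ge1/C>1/2,\qquad \hat P\ge0,\qquad 1<\hat V\le2.\tag{11}$$

Put $F(\zeta,c)=(z_0-\zeta)(2-c/\zeta)$. By (8),

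$$V(m)\ge2-\frac1C\int_0^mF(z(s),c)\,ds,\tag{12}$$

with equality for the reference solution.

*Step 1: if $\rho(m)\ge1/2$, then $V(m)\ge\hat V(m)$.* By (9), $c\ge z_0/2$. Hence $\partial_\zeta F=-2+cz_0/\zeta^2\le0$ for $\zeta\ge c$.

Take $\zeta=\max\{c,\hat z(s)\}$, which is at most $z(s)$. Then $z_0-\zeta\le z_0-\hat z(s)$, and the latter is nonnegative. Since $\hat c\le c$ and $\hat c\le\hat z(s)$, we also have $1\le2-c/\zeta\le2-\hat c/\hat z(s)$. Consequently,

$$F(z(s),c)\le F(\zeta,c)\le F(\hat z(s),\hat c),$$

and (12) proves the claim.

*Step 2: an estimate at points where $V<\hat V$.* At such a point, $\rho=\rho(m)<1/2$ by Step 1. If $z(s)\ge z_0$, then $F(z(s),c)\le0$. Otherwise, (9) and the arithmetic–geometric mean inequality give

$$F(z(s),c)\le F(z(s),z_0\rho)\le z_0\big(2+\rho-2\sqrt{2\rho}\big)\le z_0(2-3\rho).$$

Since $z_0/C\le1/(e+1)$, (12) yields

$$\hat V>V\ge v(\rho):=2-\frac{2-3\rho}{e+1}.$$

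On $[0,1/2]$ we have $2e^{1/v(\rho)-1}<v(\rho)-\rho$. To see this, note that the left side is convex and the right side is affine, so the endpoints suffice. At $\rho=0$ the left side is below $1.459$ and the right side is above $1.462$. At $\rho=1/2$ they are below $1.26$ and above $1.36$.

Using $ye^{-y}\le1/e$ with $y=\theta+1/\hat V$, we conclude that

$$2e^{-\theta}\big(\theta+1/\hat V\big)\le2e^{1/\hat V-1}<\hat V-\rho.\tag{13}$$

*Step 3: a bound on $\hat P$.* Since $\hat b\le2$, (7) gives $\hat x/C\le2\hat\kappa$. By (9), $z_0-\hat z(s)\le z_0(1-\hat\rho(m))$. Also $\int_0^m\hat\kappa\hat S\,ds\le1$. Thus (8) and $\hat V>1$ give

$$\hat x\hat P\le2z_0(1-\hat\rho)\le2z_0\,\frac{\hat V-\hat\rho}{\hat V}.\tag{14}$$

This step uses only the reference solution, so (14) holds on all of $[0,1]$.

*Step 4: conclusion.* Consider a point where $V<\hat V$. Since $2\hat q>1\ge\rho$, the function $y\mapsto(y-2\hat q)/(y-\rho)$ increases for $y>\rho$. Hence

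$$\frac{P}{V-\rho}\le\frac{V-2\hat q}{V-\rho}\le\frac{\hat P}{\hat V-\rho}.$$

The last expression is nonnegative, and $x\le\hat x$. From $V'=q'-\kappa P$ we obtain

$$\begin{aligned}
C(V-\hat V)'&\ge z-\hat z-\hat x\hat P\Big[\frac{1+z}{\hat V-\rho}-\frac{1+\hat z}{\hat V-\hat\rho}\Big]\\
&=(z-\hat z)\Big[1-\frac{\hat x\hat P\,(1+\theta\hat V)}{\theta(\hat V-\rho)(\hat V-\hat\rho)}\Big]\\
&\ge(z-\hat z)\Big[1-\frac{2e^{-\theta}(\theta+1/\hat V)}{\hat V-\rho}\Big]\ge0,
\end{aligned}$$

by (14) and (13). The absolutely continuous function $V-\hat V$ starts at $0$ and has nonnegative derivative almost everywhere on the set where it is negative. That set is therefore empty. ∎

### Proof of Theorem 2

Throughout, $x=\alpha x_0$ and $\lambda=1$. By (6), $z^*=\theta e^{-K(1)}$.

*(a)* For $\alpha=0$ we have $K=0$, and for $\alpha=1$ we have $K=\theta m$.

Let $\alpha>1$. By (10) and the proof of Theorem 1, $z<z_0$ on $(0,1]$ and $z$ is nonincreasing. So $q'=(z-z_0)/C$ is nonpositive and nonincreasing. Then (8) gives $V\ge2+2q'=2(1+z)/C$. Since $Cz/(1+z)<z_0$,

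$$\kappa\le\frac{x}{2-Cz/(\theta(1+z))}<\frac{x}{2-e^{-\theta}}=\alpha\theta.$$

Hence $z_{\rm EJ}<z^*<z_0$.

For $0<\alpha<1$, $z$ exceeds $z_0$ and is nondecreasing, and these inequalities all reverse. The middle denominator is still positive, because it is then at least $Cb/(1+z)$.

*(b)* Let $\alpha\ge1$. Then $z\le z_0$, and as in (11), $q\ge1/C$, $P\ge0$ and $b\le2$. Put $D(m)=\int_0^mz$. From (6) and (7),

$$Ct=m+D,\qquad q=1+t-m,\qquad 1+D=q+z_0t.$$

It follows that

$$\Big(\ln\frac{1+D}{q}\Big)'=z_0\Big[\frac{t'}q-\frac{zt}{q(1+D)}\Big].\tag{15}$$

The ratio $(1+D)/q$ equals $1$ at $m=0$ and $C$ at $m=1$.

Next, $\kappa b=xt'$ and $b=2q+P-\rho$, so

$$\kappa=\frac{xt'}{2q}+\frac{\kappa\rho}{2q}-\frac{\kappa P}{2q}.$$

Integrate this over $[0,1]$. Using (15) and $x\ln C/(2z_0)=\gamma\alpha\theta$, we get

$$K(1)=\gamma\alpha\theta+I_1+I_2-I_3,\tag{16}$$

where

$$I_1=\frac x2\int_0^1\frac{zt}{q(1+D)}\,dm,\qquad I_2=\int_0^1\frac{\kappa\rho}{2q}\,dm,\qquad I_3=\int_0^1\frac{\kappa P}{2q}\,dm$$

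are nonnegative.

We have $x/2\le C\kappa$, $t/(1+D)\le1/C$ and $1/q\le C$. Also

$$\int_0^1\kappa\rho\,dm=\int_0^1(z-\rho')\,dm\le(1+\theta)e^{-\theta}.$$

Therefore

$$I_1+I_2\le C\big(\theta+\tfrac12\big)(1+\theta)e^{-\theta}\le1.13\,(1+1/e)<\ln5.$$

Here $(\theta+\frac12)(1+\theta)e^{-\theta}$ is largest at $\theta=(1+\sqrt{17})/4$, where it is below $1.13$.

Finally, $\kappa P=-U'$ and $U\ge q\ge1/C$, so

$$I_3\le\frac C2\Big(1-\frac1C\Big)=\frac{z_0}2\le\frac1{2e}<\ln\frac54.$$

With (16), these two estimates prove (b).

*(c)* Since $\kappa\ge x/(2C)$, we have $z(m)\le z_0e^{-(x/(2C)-\theta)m}$. Thus $\int_0^1z\,dm=O(1/x)$ and $\int_0^1mz\,dm=O(1/x^2)$. As $t\le m$, it follows that $I_1=O(1/x)$.

Both $q'$ and $1/q$ are bounded uniformly in $x$. Integration by parts gives

$$2I_2=\int_0^1\frac{z-\rho'}q\,dm=e^{-\theta}+O(1/x).$$

By (14), $0\le P\le2z_0/x$. Integrating by parts again, and using $q(1)=(1+D(1))/C$,

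$$2I_3=-\int_0^1\frac{q'+P'}q\,dm=-\ln q(1)+O(1/x)=\ln C+O(1/x).$$

Substitution in (16) proves (c). ∎

### Proof of Theorem 3

*(a)* We have $X=\int_s^t(q+u)\,dK$. By (3), $u(t)-u(s)=\int_s^t(q-u)\,dK-D_0$. Hence $A=\int_s^tq\,dK$, the amount of UDP fluid admitted.

UDP fluid transmitted in $[s,t]$ was either present at time $s$ or admitted during $[s,\sigma(t)]$. Therefore

$$D_0\le u(s)+\int_{[s,\sigma(t)]}q(r)\,e^{K(r)-K(\omega(r))}\,dK(r),$$

where the integral is zero if $\sigma(t)\le s$.

Substitute $q(r)=\int\lambda(p)\mathbf 1\{p\le r\le\omega(p)\}\,dp$ and exchange the integrals. Only $p\in[\sigma(s),\sigma(t)]$ contribute. By FIFO, $\omega(r)\ge\omega(p)$ whenever $r\ge p$. The inner integral is thus at most

$$\int_{\max\{p,s\}}^{\omega(p)}e^{K(r)-K(\omega(p))}\,dK(r)=1-e^{-\vartheta(p)},\qquad \vartheta(p)=K(\omega(p))-K(\max\{p,s\}).$$

On $[\sigma(s),\sigma(t)]$, the measure $\lambda(p)\,dp$ has mass $D_1$. Exchanging integrals once more gives $\int\vartheta(p)\lambda(p)\,dp\le\int_s^tq\,dK=A$. Jensen's inequality for the increasing concave function $1-e^{-\vartheta}$ proves (a).

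*The bounds in (b) and (c).* In (b), $u>B/2$ would imply $u>q$ and hence $\dot u\le0$. So $u\le B/2$ at all times. Part (a) gives $D_0\le B/2+D_1$, and $D_0+D_1=CW$. This proves the bound in (b).

For (c), divide (a) on $[0,t]$ by $Ct$, and let $t\to\infty$ along a sequence that attains $\bar\mu$. We obtain $\bar\mu\le1/2$ and

$$\exp\Big(-\frac{\bar x/C+\bar\mu}{2(1-\bar\mu)}\Big)\le\frac{1-2\bar\mu}{1-\bar\mu}.$$

The left side is positive, so $\bar\mu<1/2$. Taking logarithms gives $\bar x\ge C\Phi(\bar\mu)$.

*One cycle.* Start with a queue holding an amount $Q$ of TCP fluid and no UDP fluid. Fix a TCP rate $\lambda\in(0,C)$. Send UDP at a constant rate $R$ for a time $\varepsilon<Q/C$, and then stop.

Only TCP fluid is transmitted during the burst. Hence $Q-C\varepsilon\le q\le Q$ and $\dot u=k(q-u)$, which gives

$$(Q-C\varepsilon)\big(1-e^{-K(\varepsilon)}\big)\le u(\varepsilon)\le Q\big(1-e^{-K(\varepsilon)}\big).\tag{17}$$

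During the burst $b\le2Q$, so $K(\varepsilon)\ge R\varepsilon/(2Q)$. By continuity in $R$, we can make $u(\varepsilon)$ equal to any $w\in(0,Q-C\varepsilon)$.

After the burst nothing is dropped and $b$ decreases. End the cycle at time

$$\Pi=\omega(\varepsilon)=(Q+\lambda\varepsilon+w)/C.$$

The whole amount $w$ is transmitted during $[Q/C,\Pi]$. At time $\Pi$ the queue holds only TCP fluid, in the amount $Q^+=\lambda(\Pi-\varepsilon)$.

*Sharpness in (c).* Given $\mu\in(0,1/2)$, take

$$\lambda=(1-\mu)C,\qquad w=\frac{\mu}{1-\mu}(Q+\lambda\varepsilon).$$

This is admissible for small $\varepsilon$. Then $Q^+=Q$ and $w=\mu C\Pi$, so the cycle repeats with utilization $\mu$.

As $\varepsilon\to0$, (17) gives $K(\varepsilon)\to\ln\frac{1-\mu}{1-2\mu}$, and $\Pi\to Q/\lambda$. The amount sent per cycle is $X=2\int_0^\varepsilon q\,dK-w$. Hence $X/\Pi\to C\Phi(\mu)$.

*Sharpness in (b).* Run a first cycle with $Q=B/2$, and open the window at time $Q/C$. Let $\varepsilon\to0$ and $w\to Q$. If $CW\le B/2$, the utilization in the window tends to $1$.

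Otherwise write $CW=B/2+2jQ_1$, with $j$ a positive integer and $0<Q_1\le B/2$. Choose $\lambda$ in the first cycle so that $Q^+=Q_1$. This is possible because $Q^+$ ranges over $(0,Q+w)$ as $\lambda$ ranges over $(0,C)$. Continue with periodic cycles of size $Q_1$ whose utilization tends to $1/2$ and whose burst length tends to $0$. The UDP amount in the window tends to $B/2+jQ_1=CW/2+B/4$. ∎

### Proof of Theorem 4

*Embedding.* We embed the draws in a virtual time, as is done for urn schemes in [9]. Give each TCP packet a rate-one Poisson clock, and each UDP packet an independent exponential lifetime of mean one. These are hidden from the rule that chooses events.

Virtual time runs only while a UDP arrival awaits its draw. The first ring or expiry in the queue selects the drawn packet. By memorylessness, the draw is uniform and takes mean virtual time $1/b$. The total virtual time $K$ therefore satisfies $\mathbb EK\le n\xi/b_{\min}$.

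Let $q(r)$ be the TCP backlog at virtual time $r$, with $q(r)=0$ for $r>K$. UDP admissions have intensity $q(r)$, so their expected number is $\bar A=\mathbb E\int q\,dr$. Let $\bar N$ be the expected number of TCP packets that are ever in the queue. Every UDP arrival is either admitted or removes one queued UDP packet. Counting packets gives

$$\bar N\le n(1-\mu)+B,\qquad \bar A\le n\xi,\qquad 2\bar A\le n(\xi+\mu)+B.\tag{18}$$

*Cohorts.* Put $\delta=b_{\min}^{-1/4}\le1$. Cohort $i\ge0$ consists of the UDP packets admitted during $J_i=(i\delta,(i+1)\delta]$. Let $\Lambda_i=\int_{J_i}q\,dr$. Let $H_i(y)$ count the members of cohort $i$ whose assigned lifetime is at least $y$.

Admissions with such a lifetime form a counting process of intensity $e^{-y}q(r)$. The isometry for compensated counting processes gives

$$\mathbb E\big(H_i(y)-e^{-y}\Lambda_i\big)^2=e^{-y}\,\mathbb E\Lambda_i.$$

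Define $R_i\ge0$ by $R_i^2=\sum_{j\ge0}\big(H_i(j\delta)-e^{-j\delta}\Lambda_i\big)^2$. Then

$$\sum_i\mathbb ER_i^2=\frac{\bar A}{1-e^{-\delta}}\le\frac{2\bar A}\delta.$$

At most $1+K/\delta\le(1+K)/\delta$ of the $R_i$ are nonzero. By the Cauchy–Schwarz inequality and (18),

$$\mathbb E\sum_iR_i\le\frac1\delta\sqrt{2n\xi\,(1+n\xi/b_{\min})}\le\sqrt2\,\delta\Big(n\xi+\frac{b_{\min}}2\Big)\le2\delta n\xi+B.\tag{19}$$

Let $T_i$ be the virtual time of the first transmission from cohort $i$. Let $y_i$ be the largest multiple of $\delta$ not exceeding $\max\{0,T_i-(i+1)\delta\}$. Set $T_i=y_i=\infty$ if no member is transmitted. Every transmitted member has lifetime at least $y_i$, so

$$D_0\le B+\sum_ie^{-y_i}\Lambda_i+\sum_iR_i.\tag{20}$$

*Charging.* Let TCP packet $p$ be present during the virtual interval $[a_p,d_p]$, with $d_p=K$ if it remains at the end. Put $\vartheta_p=d_p-a_p$. Writing $i(r)$ for the index with $r\in J_{i(r)}$, we have

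$$\sum_ie^{-y_i}\Lambda_i=\sum_p\int_{a_p}^{d_p}e^{-y_{i(r)}}\,dr.$$

If $r>a_p+\delta$, every member of cohort $i(r)$ arrives after $p$. By FIFO, $T_{i(r)}\ge d_p$, and so $y_{i(r)}\ge d_p-r-2\delta$. The integral for $p$ is therefore at most

$$\delta+\int_0^{\vartheta_p}\min\{1,e^{2\delta-y}\}\,dy\le3\delta+1-e^{-\vartheta_p}.$$

The measure that counts the expected number of $p$ with $\vartheta_p$ in a given set has mass $\bar N$ and first moment $\bar A$. Jensen's inequality for this measure, with (19) and (20), gives

$$n\mu\le G(\bar N,\bar A)+3\delta\bar N+2\delta n\xi+2B.$$

The function $G$ is nondecreasing and 1-Lipschitz in each argument. By (18),

$$G(\bar N,\bar A)\le n\,G\Big(1-\mu,\frac{\xi+\mu}2\Big)+\frac{3B}2,\qquad 3\delta\bar N\le3\delta n+3B.$$

Substituting these bounds and dividing by $n$ completes the proof. ∎
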